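# Query-Optimal Noise-Tolerant Proof-of-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof-of-learning aims to confirm that a model came from a declared run of stochastic gradient descent (SGD) without repeating the run. Existing spot-checking verifiers replay a few logged updates and accept if each discrepancy is below a threshold set by hardware noise. These verifiers have been broken, and it has remained open when cheap verification can be provably sound.

We determine the cost of verification with black-box access to the losses. Suppose that the run evaluates $N$ gradients of norm at most $G$, each with unbiased noise of norm at most $\sigma$, and that its step sizes sum to $\tau$. For smooth convex losses, certifying the final model to distance $\varepsilon$ takes $\Theta(\min\{N,\ G\tau/\varepsilon+\sigma^2\tau^2/\varepsilon^2\})$ gradient queries. For non-convex losses with Lipschitz Hessians, we determine up to logarithms how many losses must be inspected, in terms of the linear stability of the run. Our verifier tests stability itself, so its soundness does not assume it. The prover only keeps a log, and our lower bounds also hold for interactive protocols.

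## 1 Introduction

Training is often carried out by a party that the model's user does not trust. The user may then want evidence that the delivered weights came from the agreed data and procedure. *Proof-of-learning* (Jia et al., 2021) supplies the training log as this evidence.

The direct way to check a log is to train again, which costs as much as the original run. Jia et al. instead replay a few selected updates. Floating-point computation is not reproducible across machines, so they accept an update when its replay is within a tolerance of the logged value.

This design has proved fragile (Zhang et al., 2022; Fang et al., 2023). A dishonest prover can (i) hide large deviations in updates that are not selected, or (ii) spread small deviations over all updates while staying within tolerance. Moreover, (iii) non-convex training may amplify either kind. Fang et al. argue that choosing the updates and the tolerance soundly leads to open problems in learning theory. This raises the following question.

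> ***(Q)*** *How many gradients must a verifier recompute to accept honest noisy runs of SGD and reject every model far from the true result?*

We answer ***(Q)*** with a verifier that accumulates the effect of the discrepancies it finds. Our contributions follow and are summarized in Table 1.

- **Failure of Thresholds.** Above a modest noise level, no rule based on replay distances works, even if every update is replayed (Section 3).
- **Convex Verification.** We give a sound verifier whose cost depends on the run only through $\tau$ (Section 4.1).
- **Non-Convex Verification.** We give a verifier that accepts honest linearly stable runs and is sound for all runs. It uses only gradients and Hessian-vector products (Section 4.2).
- **Matching Lower Bounds.** The convex cost is optimal up to constants, and the non-convex cost up to logarithms (Section 5).

**Table 1: Summary of results.** Here $S$ bounds the linearized amplification of perturbations, $\rho$ is the Lipschitz constant of the Hessians, and $r\asymp\min\{\varepsilon,1/(S\rho\tau)\}$. Corollary 9 gives the parameter ranges.

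| Method | Losses inspected | Guarantee |
|---|---|---|
| Re-execution | $N$ | valid |
| Thresholds on $k$-step replays | any number | invalid once $\sigma\ge5\varepsilon\sqrt k/\tau$ |
| Ours, convex | $\Theta(\min\{N,\ G\tau/\varepsilon+(\sigma\tau/\varepsilon)^2\})$ | valid, optimal |
| Ours, non-convex | $\tilde\Theta(\min\{N,\ SG\tau/r+(S\sigma\tau/r)^2\})$ | valid, optimal up to logarithms |

### 1.1 Related Work

**Spot-checking** of training logs began with Jia et al. (2021). Later proposals include Choi et al. (2023) and Su et al. (2026). We know of no earlier result that bounds the error of an accepted model by sampling a noisy log, or that gives the optimal sample size.

**Cryptographic proofs** (Garg et al., 2023; Abbaszadeh et al., 2024) certify an exact arithmetic computation on committed data, at a large cost to the prover. **Refereed protocols** (Srivastava et al., 2024; Brown-Cohen et al., 2024) need a second party able to repeat the computation. We have one prover and black-box losses.

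**Sublinear proof systems** are closest in their goal. (1) Approximate PCPs (Ergün et al., 2004) and proofs of proximity (Rothblum et al., 2013) verify sums with few queries. Our convex bound for $\sigma=0$ amounts to this idea combined with the non-expansiveness of SGD (Hardt et al., 2016). The new content lies in handling noise and non-convexity. (2) PAC verification (Goldwasser et al., 2021) certifies the risk of a model, whereas we certify its origin.

We also use several known techniques. The log serves as a control variate, as stored gradients do in Johnson and Zhang (2013) and predictions do in Angelopoulos et al. (2023). Hara et al. (2019) and Qiao et al. (2025) expand the difference between two SGD runs as a sum of vectors propagated by products of $I-\eta H$. Lemma 4 uses that expansion. Such products also underlie the validation of numerical orbits (Hammel et al., 1987) and the parallel evaluation of recurrences (Gonzalez et al., 2025).

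## 2 Problem Formulation

**Learning.** A run has $T$ steps, batch size $B$, step size $\eta$ and initial point $w_0\in\mathbb R^d$. Let $f_{t,i}$ be the loss of example $i$ in batch $t$, and let $f_t=\frac1B\sum_i f_{t,i}$. We assume $\|\nabla f_{t,i}\|\le G$ everywhere, and write
$$N=BT,\qquad \gamma=\eta/B,\qquad \tau=\eta T=\gamma N .$$
The *ideal run* is $w_{t+1}=w_t-\eta\nabla f_t(w_t)$ for $0\le t<T$. An *honest run* starts at $x_0=w_0$ and computes
$$x_{t+1}=x_t-\gamma\sum_i g_{t,i},\qquad g_{t,i}=\nabla f_{t,i}(x_t)+\zeta_{t,i}.$$
The errors $\zeta_{t,i}$ are martingale differences in lexicographic order, with $\|\zeta_{t,i}\|\le\sigma\le G$.

A *log* lists $x_0$ and the $N$ successive vectors obtained by subtracting each $\gamma g_{t,i}$. Conversely, any list of $N+1$ vectors defines claimed iterates $x_t$ and claimed gradients $g_{t,i}$.

**Verification.** The log is fixed before the verifier tosses its coins. The verifier may read the log and call an oracle for a gradient or a Hessian-vector product (HVP) of any $f_{t,i}$. The two calls have comparable cost (Pearlmutter, 1994). A loss is *opened* if it is queried at least once.

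**Definition 1 ($\varepsilon$-valid verifier).** A verifier is $\varepsilon$-valid for a class of losses if both conditions below hold for every member of the class.

- *Completeness.* For every admissible noise process, it accepts the honest log with probability at least $0.9$.
- *Soundness.* It accepts each log with $\|x_T-w_T\|>\varepsilon$ with probability at most $0.1$.

Its *cost* is the worst-case expected number of opened losses.

## 3 Main Intuition and Solution Justification

Honest errors tend to cancel and dishonest ones can be aligned, but their norms are the same. To make this precise, take $B=1$ and cut the run into blocks of $k$ steps, where $k$ divides $T$. A *threshold verifier* may read the whole log. It learns about the losses only through the distances between $x_t$ and an exact replay from $x_s$, for intervals $[s,t]$ within a block. Its rules for selecting replays and accepting are arbitrary.

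**Theorem 1 (Failure of Thresholds).** If $\sigma\le G/2$ and $0<\varepsilon\le\sigma\tau/(5\sqrt k)$, no threshold verifier is $\varepsilon$-valid, even for linear losses in one dimension.

See Appendix B.1 for the proof. The verifier must therefore use the directions of the discrepancies.

**The audit.** Assume that $x_0=w_0$ and all $\|g_{t,i}\|\le2G$; Section 4.3 enforces this cheaply. Fix $h\ge\gamma$ and draw independent coins $b_{t,i}\sim\mathrm{Bernoulli}(\gamma/h)$. The verifier keeps one correction vector $a_t$, with $a_0=0$. Define the discrepancy at the *corrected* point by
$$\xi_{t,i}=\nabla f_{t,i}(x_t+a_t)-g_{t,i},\qquad \|\xi_{t,i}\|\le3G .$$

***Case 1*** ($b_{t,i}=0$). The verifier makes no query and leaves the logged gradient uncorrected.

***Case 2*** ($b_{t,i}=1$). It computes $\xi_{t,i}$ and applies it with weight $h$, to stand for the unchecked examples as well.

Thus
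$$a_{t+1}=a_t-h\sum_i b_{t,i}\xi_{t,i}.\tag{1}$$
The expected number of queries is $\tau/h$. The corrected path $y_t=x_t+a_t$ starts at $w_0$ and satisfies
$$y_{t+1}=y_t-\eta\nabla f_t(y_t)+\sum_i m_{t,i},\tag{2}$$
where $m_{t,i}=(\gamma-hb_{t,i})\xi_{t,i}$. For every log, the $m_{t,i}$ are martingale differences. They have norm at most $3Gh$ and conditional second moment at most $\gamma h\|\xi_{t,i}\|^2$.

So the corrected path is true SGD with unbiased noise, whatever the prover does. The prover can still inflate the variance, but the verifier can detect this. Let
$$U=\gamma h\sum_{t,i}\|\xi_{t,i}\|^2,\qquad V=h^2\sum_{t,i}b_{t,i}\|\xi_{t,i}\|^2 .$$
The quantity $U$ bounds the total conditional variance in (2), and $V$ is observed.

**Lemma 2 (Observable Variance).** For every log and every $v>0$,
$$\Pr(V\le v,\ U>4v)\le\exp\big(-v/(9G^2h^2)\big).$$

See Appendix B.2 for the proof. The audit with parameters $(h,v,r)$ *passes* if $V\le v$ and $\max_t\|a_t\|\le r/2$.

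## 4 Theoretical Analysis and Algorithm Design

We first state the convex and non-convex guarantees. We then assemble the verifier and compare it with existing approaches.

### 4.1 Convex Analysis

**Assumption 1.** Each $f_{t,i}$ is convex and $L$-smooth, and $\eta L\le1$.

**Theorem 3 (Convex Guarantee).** Under Assumption 1, set
$$r=\varepsilon,\qquad v=\frac{\varepsilon^2}{320},\qquad h=\min\Big\{\frac{\varepsilon}{100G},\ \frac{\varepsilon^2}{10^4\sigma^2\tau},\ \frac1{2L}\Big\}.$$
If $h\ge\gamma$, the audit is $\varepsilon$-valid. Its expected number of gradient calls is
$$O\big(G\tau/\varepsilon+\sigma^2\tau^2/\varepsilon^2+L\tau\big).$$
If $4\sigma\tau/\sqrt N\le\varepsilon$, re-execution is $\varepsilon$-valid with $N$ calls.

See Appendix B.3 for the proof. Here re-execution means computing $w_T$ and accepting if $\|x_T-w_T\|\le\varepsilon$. A condition like the last one is unavoidable, since an honest run can itself end at distance of order $\sigma\tau/\sqrt N$ from $w_T$.

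### 4.2 Non-Convex Analysis

**Assumption 2.** Each $\nabla^2f_{t,i}$ is $\rho$-Lipschitz in operator norm, and $\eta L\le1$ for $L:=\sqrt{2G\rho}$.

This implies $\|\nabla^2f_{t,i}\|\le L$. Indeed, for a unit vector $u$, the function $\phi(s)=\langle\nabla f_{t,i}(w+su),u\rangle$ satisfies
$$2G\ge|\phi(s)-\phi(-s)|\ge2s|\phi'(0)|-\rho s^2,$$
and we may take $s=\sqrt{2G/\rho}$.

**Definition 2 (Stable path).** For a path $z=(z_t)$, let
$$\Phi^z_{t,s}=\big(I-\eta\nabla^2f_{t-1}(z_{t-1})\big)\cdots\big(I-\eta\nabla^2f_s(z_s)\big),\qquad\Phi^z_{s,s}=I .$$
The path is *$S$-stable* if $\|\Phi^z_{t,s}\|\le S$ for all $0\le s\le t\le T$.

Near a stable path, small unbiased noise has a small effect. Write $\ell=\ln(200T)$.

**Lemma 4 (Error Propagation).** Let $z$ be a deterministic $S$-stable path, and let $0<r_0\le1/(4S\rho\tau)$. Let $y$ start at $w_0$ and follow (2), driven by any martingale differences of norm at most $r_0/(3S\ell)$. Let $\mathcal E$ be the event that

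1. their conditional second moments sum to at most $r_0^2/(16S^2\ell)$, and
2. for each $t$, at least one of $y_t,w_t$ is within $r_0$ of $z_t$.

Then $\Pr(\mathcal E,\ \max_t\|y_t-w_t\|>r_0)\le0.01$.

The verifier does not know the ideal run, but it can test the stability of the claimed one. Below, $\tilde O$ hides polylogarithmic factors in $T$, $d$ and $S$.

**Lemma 5 (Stability Probe).** There is a test that accepts a $2S$-stable path, and rejects a path that is not $30S$-stable, each with probability at least $0.95$. In expectation it opens $\tilde O(S^2L^2\tau^2)$ losses and makes $\tilde O(S^2L^4\tau^4)$ HVP calls.

**Theorem 6 (Non-Convex Guarantee).** Under Assumption 2, fix $S\ge1$. For a small absolute constant $c_0>0$, set
$$r=\min\Big\{\varepsilon,\frac1{60S\rho\tau}\Big\},\qquad v=\frac{r^2}{(480S)^2\ell},\qquad h=\frac{c_0}{\ell}\min\Big\{\frac r{SG},\frac{r^2}{S^2\sigma^2\tau}\Big\}.\tag{3}$$

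**(a)** Suppose $h\ge\gamma$, and accept when both the probe and the audit pass. This verifier is sound for all losses. It is complete whenever the ideal run is $S$-stable. Its cost is
$$\tilde O\big(SG\tau/r+(S\sigma\tau/r)^2\big).$$

**(b)** If the ideal run is promised to be $S$-stable, the probe can be omitted. The same bound then holds for the number of gradient calls.

**(c)** If $4\ell S\sigma\tau/\sqrt N\le r$, re-execution has the guarantees of (a) at cost $N$.

See Appendices B.4–B.6 for the proofs.

### 4.3 Efficient Verifier Design

It remains to enforce $\|g_{t,i}\|\le2G$ without reading the whole log. We use a local Lipschitz filter in the manner of Jha and Raskhodnikova (2013).

Write the log as $X_0,\dots,X_N$. Call an interval $[j,j']$ *consistent* if $\|X_j-X_{j'}\|\le2G\gamma(j'-j)$. Start from a consistent $[0,N]$ and bisect recursively. Keep the logged midpoint if both halves are consistent. Otherwise, replace it by linear interpolation between the endpoints, which makes both halves consistent.

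The filtered log has the original endpoints and satisfies $\|g_{t,i}\|\le2G$. An honest log is unchanged. Each filtered entry can be computed on demand from $O(\log N)$ original entries. All guarantees above refer to verifiers that use the filtered log.

> **Algorithm 1: Noise-Tolerant Verification**
>
> **Stage I: Filtering.** Reject unless $X_0=w_0$ and $[0,N]$ is consistent. Answer all later reads through the filter.
>
> **Stage II: Probing** (non-convex losses only). Run the test of Lemma 5 on $(x_t)$, and reject if it fails.
>
> **Stage III: Auditing.** Select each example with probability $\gamma/h$. Compute $a_t$ by (1) and accumulate $V$. Accept if $V\le v$ and $\max_t\|a_t\|\le r/2$.

### 4.4 Comparison to Existing Approaches

**Comparison of computation.** The correction changes only at selected examples. Stages I and III therefore take $O(d\log N)$ arithmetic operations per query, whereas re-execution visits all $N$ examples. The prover evaluates no extra gradients.

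**Comparison of noise tolerance.** Take convex losses with $B=G=L=1$, $\eta=N^{-1/2}$ and constant $\varepsilon$. Single-step thresholds fail once $\sigma\gtrsim N^{-1/2}$. Algorithm 1 uses $O(\sqrt N)$ gradients up to $\sigma\asymp N^{-1/4}$, and $o(N)$ gradients for every $\sigma=o(1)$.

## 5 Lower Bounds from the Adversary's Perspective

The following bounds hold even if opening a loss reveals the entire function. They also hold if the verifier reads the whole log and interacts with a prover whose honest messages are computed from that log.

**Theorem 7 (Convex Lower Bound).** If $\varepsilon\le G\tau/4$, every $\varepsilon$-valid verifier for one-dimensional linear losses has cost
$$\Omega\big(\min\{N,\ G\tau/\varepsilon+(\sigma\tau/\varepsilon)^2\}\big).$$

**Theorem 8 (Non-Convex Lower Bound).** Under Assumption 2, let $\kappa=\lceil\log_2(2+SL\tau)\rceil$ and take $r$ from (3). Suppose that $d>\kappa$, $\varepsilon\le G/(2L)$ and $L\tau\ge C\kappa^2$, for a large absolute constant $C$. Even under the promise that the ideal run is $S$-stable, every $\varepsilon$-valid verifier has cost
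$$\Omega\Big(\min\Big\{N,\ \frac{SG\tau}{\kappa r}+\Big(\frac{S\sigma\tau}{\kappa r}\Big)^2\Big\}\Big).$$

See Appendices B.7–B.8 for the proofs. When $h<\gamma$ we have $N<\tau/h$, so re-execution meets the upper bounds. This gives the answer to ***(Q)***.

**Corollary 9.** Under Assumption 1, if $4\sigma\tau/\sqrt N\le\varepsilon\le\min\{G/L,G\tau/4\}$, the optimal cost is
$$\Theta\big(\min\{N,\ G\tau/\varepsilon+(\sigma\tau/\varepsilon)^2\}\big).$$
Under the hypotheses of Theorems 6(c) and 8, the optimal cost is
$$\tilde\Theta\big(\min\{N,\ SG\tau/r+(S\sigma\tau/r)^2\}\big).$$

Without noise, the non-convex cost is $\tilde\Theta(\min\{N,\ SG\tau/\varepsilon+S^2L^2\tau^2\})$. Its second term has no convex counterpart. With the parameters of Section 4.4 and $\varepsilon=0.1$, noiseless convex runs cost $\Theta(\sqrt N)$. Non-convex runs cost $\Omega(N/\log N)$, even when $S=1$.

## 6 Conclusion

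We determined the cost of verifying the final iterate of SGD from a noisy log, up to constants for convex losses and up to logarithms for stable non-convex runs. The optimal verifier samples examples uniformly, propagates their discrepancies and tests the accumulated variance. For non-convex losses, savings beyond logarithmic factors are impossible in the worst case once $SL\tau$ reaches $\sqrt N$.

## Appendix A: Limitations and Future Work

1. The data, their order and the initialization are fixed in advance. We do not address attacks that choose them, or whether producing a valid log is as expensive as training.
2. The verifier's oracle is exact, and honest noise is unbiased. Arbitrarily biased noise could move an honest run by $\sigma\tau$, in which case no smaller $\varepsilon$ is attainable.
3. The lower bounds allow all $N$ losses to differ. Many epochs over a small dataset may be cheaper to verify.
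4. The probe queries each opened loss repeatedly. Without the stability promise, we prove optimality of the number of opened losses, but not of the number of HVP calls.

## Appendix B: Proofs

### B.1 Proof of Theorem 1

Let all losses be zero, and let the $\zeta_t$ be independent and uniform on $\{\pm\sigma\}$. The honest log has $x_{t+1}=x_t-\eta\zeta_t$. Its replay distances are $\eta|\sum_{s\le j<t}\zeta_j|$.

Let $s_t\in\{\pm1\}$ be the sign of the sum of $\zeta$ over the block containing step $t$, with ties set to $1$. Keep the same log, but take the losses $f_t(w)=(1-s_t)\zeta_tw$, which are $G$-Lipschitz. The logged increment minus the true increment is now $-\eta s_t\zeta_t$. All replay distances within blocks are unchanged, so a complete verifier accepts with average probability at least $0.9$.

However, $|x_T-w_T|=\eta Z$, where $Z$ is the sum of the absolute block sums. Khintchine's inequality, $\mathbb E|\sum_{j\le k}\zeta_j|\ge\sigma\sqrt{k/2}$, gives $\mathbb EZ\ge T\sigma/\sqrt{2k}$. Cauchy–Schwarz gives $\mathbb EZ^2\le T^2\sigma^2/k$. By the Paley–Zygmund inequality, $Z>\mathbb EZ/3$ with probability at least $2/9$, and then $\eta Z>\varepsilon$. Soundness bounds the average acceptance probability by $7/9+0.1\cdot2/9=0.8$, a contradiction. ∎

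### B.2 Proof of Lemma 2

Reveal the coins in lexicographic order. Each $\xi_{t,i}$ is determined before $b_{t,i}$ is drawn. Put $Z=9G^2h^2$ and $z=h^2\|\xi_{t,i}\|^2/Z\in[0,1]$. Since $1-e^{-z}\ge z/2$,
$$\mathbb E[e^{-b_{t,i}z}\mid\text{past}]=1-\frac\gamma h(1-e^{-z})\le\exp\Big(-\frac{\gamma z}{2h}\Big).$$
Iterating gives $\mathbb E\exp((U/2-V)/Z)\le1$. On the event in the lemma, $U/2-V>v$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 3

For an $L$-smooth convex $f$,
$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge\|\nabla f(y)-\nabla f(x)\|^2/L.\tag{4}$$
In particular, each map $w\mapsto w-\eta\nabla f_t(w)$ is non-expansive.

**Soundness.** Fix a log. Let $m'_{t,i}=m_{t,i}$ if the partial sum of $U$ up to and including $(t,i)$ is at most $4v$, and let $m'_{t,i}=0$ otherwise. This truncation is predictable. Let $y'$ start at $w_0$ and follow (2) with $m'$ in place of $m$. Non-expansiveness and orthogonality of martingale differences give
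$$\mathbb E\|y'_T-w_T\|^2\le\sum_{t,i}\mathbb E\|m'_{t,i}\|^2\le4v.$$
Also, $y'=y$ on $\{U\le4v\}$. If $\|x_T-w_T\|>\varepsilon$ and the audit passes, then $V\le v$ and $\|y_T-w_T\|>\varepsilon/2$. By Markov's inequality and Lemma 2, this has probability at most
$$16v/\varepsilon^2+e^{-v/(9G^2h^2)}\le0.05+e^{-3}<0.1 .$$

**Completeness.** The verifier's coins are independent of the honest run, so we may reveal the noise and the coins together in lexicographic order. Let $\mathbb E_t$ condition on everything before step $t$, and put
$$\Delta_{t,i}=\nabla f_{t,i}(x_t+a_t)-\nabla f_{t,i}(x_t).$$
Then $\xi_{t,i}=\Delta_{t,i}-\zeta_{t,i}$. The terms $hb_{t,i}\xi_{t,i}-\gamma\Delta_{t,i}$ are martingale differences with conditional second moment at most $\gamma h(\|\Delta_{t,i}\|^2+\sigma^2)$. By (4) and Cauchy–Schwarz,
$$\Big\|a_t-\gamma\sum_i\Delta_{t,i}\Big\|^2\le\|a_t\|^2-\gamma\Big(\frac2L-\eta\Big)\sum_i\|\Delta_{t,i}\|^2 .$$
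Since $2/L-\eta\ge2h$, we obtain
$$\mathbb E_t\|a_{t+1}\|^2\le\|a_t\|^2-\gamma h\sum_i\|\Delta_{t,i}\|^2+\eta h\sigma^2 .$$
Summing gives $\gamma h\sum_{t,i}\mathbb E\|\Delta_{t,i}\|^2\le h\tau\sigma^2$, and hence $\mathbb EV\le2h\tau\sigma^2$. Moreover, $\|a_t\|^2+\eta h\sigma^2(T-t)$ is a nonnegative supermartingale with initial value $h\tau\sigma^2$. By Markov's and Ville's inequalities, the audit fails with probability at most $(640+4)h\tau\sigma^2/\varepsilon^2<0.1$.

**Re-execution.** Soundness is immediate. For an honest run, non-expansiveness gives $\mathbb E\|x_T-w_T\|^2\le N\gamma^2\sigma^2\le\varepsilon^2/16$, which yields completeness. ∎

### B.4 Proof of Lemma 4

We use the Bernstein form of Pinelis (1994, Theorem 3.4). Suppose that martingale differences in a Hilbert space have norm at most $\beta$, and that their conditional second moments sum to at most $u$ almost surely. Then their sum has norm at least $a$ with probability at most $2\exp(-a^2/(2u+2\beta a/3))$.

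Let $e_t=y_t-w_t$ and $q_t=\nabla f_t(y_t)-\nabla f_t(w_t)-\nabla^2f_t(z_t)e_t$. Unrolling (2) gives
$$e_t=\sum_{s<t}\sum_i\Phi^z_{t,s+1}m_{s,i}-\eta\sum_{s<t}\Phi^z_{t,s+1}q_s.\tag{5}$$
Truncate the $m_{s,i}$ predictably, as in Appendix B.3, at total variance $r_0^2/(16S^2\ell)$. This changes nothing on $\mathcal E$.

For fixed $t$, apply Pinelis's inequality to the truncated first sum in (5), with
$$u=\frac{r_0^2}{16\ell},\qquad\beta=\frac{r_0}{3\ell},\qquad a=\frac{r_0}2.$$
The bound is at most $2e^{-\ell}$. So, outside an event of probability $2Te^{-\ell}=0.01$, all these sums have norm at most $r_0/2$.

Suppose that this holds together with $\mathcal E$, and that $\|e_s\|\le r_0$ for all $s<t$. Each segment $[w_s,y_s]$ then lies within $2r_0$ of $z_s$, so $\|q_s\|\le2\rho r_0^2$. By (5),
$$\|e_t\|\le r_0/2+2S\rho\tau r_0^2\le r_0.$$
Induction completes the proof. ∎

### B.5 Proof of Lemma 5

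If $L\tau\le1$, every path is $e$-stable, and the test accepts without queries. Assume $L\tau>1$. Write $\Phi=\Phi^x$ and $H_{j,i}=\nabla^2f_{j,i}(x_j)$.

**Reduction to a grid.** Cut the run into $J\le2L\tau+1$ cells of at most $1/(\eta L)$ steps each. A propagator within one cell has norm at most $e$. Call an interval $[s,t]$ between grid points *bad* if $\|\Phi_{t,s}\|>4S$.

If no interval is bad, the path is $4e^2S$-stable and hence $30S$-stable. Otherwise, take a bad interval that is minimal under inclusion. Removing one cell shows that its propagator has norm at most $4eS$. Every propagator inside it therefore has norm at most $S_1:=4e^3S$.

**Estimating a propagator.** Let $n=\lceil\log_{16}(4400d)\rceil$. For a small constant $c_1$, put
$$h_0=\frac{c_1}{nS^2L^2\tau},\qquad h'=\max\{h_0,\gamma\}.$$
Using fresh coins $b_{j,i}\sim\mathrm{Bernoulli}(\gamma/h')$, define $\hat\Phi_{t,s}$ as $\Phi_{t,s}$ with its $j$-th factor replaced by $I-h'\sum_ib_{j,i}H_{j,i}$. Then $\mathbb E\hat\Phi=\Phi$, and $\mathbb E(\gamma-h'b_{j,i})^2=\gamma(h'-\gamma)\le\gamma h_0$. Telescoping gives
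$$(\hat\Phi_{t,s}-\Phi_{t,s})u=\sum_{s\le j<t}\sum_i(\gamma-h'b_{j,i})\,\Phi_{t,j+1}H_{j,i}\hat\Phi_{j,s}u,$$
which is a sum of martingale differences.

Suppose that all propagators inside $[s,t]$ have norm at most $S_1$. For a unit vector $u$, put $A=\max_{s\le j\le t}\mathbb E\|\hat\Phi_{j,s}u\|^2$ and $\alpha=S_1^2L^2\tau h_0$. Apply the identity with each endpoint $j\le t$. It shows that $\hat\Phi_{j,s}u$ has variance at most $\alpha A$, so $A\le S_1^2+\alpha A$. For small $c_1$, this gives $A\le2S_1^2$ and
$$\mathbb E\|(\hat\Phi_{t,s}-\Phi_{t,s})u\|^2\le S^2/(100n).\tag{6}$$
Reversing time gives the same bound for the transposes.

**One trial.** Take $2n$ independent copies of $\hat\Phi_{t,s}$ and form
$$\Psi=\hat\Phi_{2n}^\top\hat\Phi_{2n-1}\cdots\hat\Phi_2^\top\hat\Phi_1.$$
Draw $\omega\sim\mathcal N(0,I_d)$ and compute $\Psi\omega$ by HVPs. *Flag* the interval if $\|\Psi\omega\|^2>11d(2S)^{4n}$. As in Jain et al. (2016), we treat the whole product as a single matrix applied to a random start.

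Put $\mu=\max\{\|\Phi_{t,s}\|,2S\}$. By (6) and independence, for every unit vector $u$, both $\mathbb E\|\Psi u\|^2$ and $\mathbb E\|\Psi^\top u\|^2$ are at most
$$\mu^{4n}\big(1+1/(100n)\big)^{2n}\le1.021\mu^{4n}.$$
On a $2S$-stable path, each interval is therefore flagged with probability below $0.1$.

On a minimal bad interval, $\mu>4S$. Let $u$ be a top unit eigenvector of $\Phi_{t,s}^\top\Phi_{t,s}$. Then $\mathbb E\Psi^\top u=\mu^{2n}u$. By Chebyshev's inequality, $\|\Psi^\top u\|\ge\mu^{2n}/2$ except with probability $0.084$. Given $\Psi$, we also have
$$\|\Psi\omega\|\ge|\langle\Psi^\top u,\omega\rangle|\ge\|\Psi^\top u\|/10$$
except with probability $0.08$. Since $\mu^{4n}/400>11d(2S)^{4n}$, the interval is flagged with probability above $0.8$.

**The test.** Run $O(\log(J+1))$ independent trials, and reject if some interval is flagged in a majority of them. Within a trial, all intervals share the same $2n$ sets of coins. Hoeffding's inequality and a union bound over the $O(J^2)$ intervals give error at most $0.05$.

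Each set of coins opens at most $\tau/h_0=\tilde O(S^2L^2\tau^2)$ losses in expectation. Each selected loss is queried at most once per interval for that set. This gives both cost bounds. ∎

### B.6 Proof of Theorem 6

**Soundness.** Fix a log with $\|x_T-w_T\|>\varepsilon$. If $x$ is not $30S$-stable, the probe accepts with probability at most $0.05$.

Otherwise, apply Lemma 4 with $z=x$, stability constant $30S$ and $r_0=r/2$. The condition on $r_0$ follows from (3). The variance bound in that lemma equals $4v$, and the bound on $\|m_{t,i}\|$ holds for small $c_0$.

If the audit passes and $U\le4v$, then $\mathcal E$ holds and $\|y_T-w_T\|>r/2$. By Lemmas 2 and 4, the acceptance probability is at most $0.01+e^{-v/(9G^2h^2)}$. This is below $0.1$ for small $c_0$. For (b), use the same argument with $z=w$.

**Completeness.** Suppose that $w$ is $S$-stable. Put $u_0=h\tau(2\sigma^2+L^2r^2/2)$. Since $\tau L^2r^2/2=\tau G\rho r^2\le Gr/(60S)$, for small $c_0$ we have
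$$u_0\le\frac{3c_0r^2}{S^2\ell}\le\frac v{100}.$$

The honest run has the form (2), with differences $-\gamma\zeta_{t,i}$. These have norm at most $hG$ and total variance at most $u_0$. Lemma 4 with $z=w$ and $r_0=r/4$ shows that $\max_t\|x_t-w_t\|\le r/4$ with probability at least $0.99$. Condition on such a log.

For the probe, use the identity
$$\Phi^x_{t,s}=\Phi^w_{t,s}-\eta\sum_{s\le j<t}\Phi^w_{t,j+1}\big(\nabla^2f_j(x_j)-\nabla^2f_j(w_j)\big)\Phi^x_{j,s}.$$
It gives $\max\|\Phi^x\|\le S+(S\rho\tau r/4)\max\|\Phi^x\|$. So $x$ is $2S$-stable, and the probe accepts with probability at least $0.95$.

For the audit, note that $\|\xi_{t,i}\|^2\le2\sigma^2+L^2r^2/2$ whenever $\|a_t\|\le r/2$. Let $y'$ start at $w_0$ and follow (2) with differences $m_{t,i}\mathbf 1\{\|a_t\|\le r/2\}$. Their total conditional variance is at most $u_0$. By Lemma 4, $\max_t\|y'_t-w_t\|\le r/4$ with probability at least $0.99$.

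On this event, $y'_t=y_t$ implies $\|a_t\|\le r/2$, which in turn implies $y'_{t+1}=y_{t+1}$. Hence $\max_t\|a_t\|\le r/2$. Then $V$ equals
$$h^2\sum_{t,i}b_{t,i}\|\xi_{t,i}\|^2\,\mathbf 1\{\|a_t\|\le r/2\}.$$
This sum has mean at most $u_0$, so it exceeds $v$ with probability at most $0.01$. The total failure probability is at most $0.08$.

**Cost.** The audit makes $\tau/h$ gradient calls in expectation. The probe opens $\tilde O(S^2G\rho\tau^2)\le\tilde O(SG\tau/r)$ losses.

**Re-execution.** Under the hypothesis of (c), the differences $-\gamma\zeta_{t,i}$ meet both bounds of Lemma 4 with $r_0=r$. Taking $z=w$ gives completeness. Soundness is immediate. ∎

### B.7 Proof of Theorem 7

Both lower bounds rest on the next lemma. It combines the standard block-sensitivity and biased-coin arguments. Think of $c$ as true slopes and $\hat c$ as logged slopes.

**Lemma 10.** Let $n\ge1$ and $0<D\le G\gamma n$. There are laws $P_0,P_1$ of $(c,\hat c)\in[-G,G]^n\times\mathbb R^n$ with the following properties.

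1. The law of $\hat c$ is the same under both. Under $P_0$, the entries of $\hat c-c$ are centered, bounded by $\sigma$, and independent of each other and of $c$.
2. For $\iota\in\{0,1\}$, with $P_\iota$-probability at least $0.97$,
$$\Big|\gamma\sum_j\hat c_j\Big|\le D/3\qquad\text{and}\qquad\Big|\gamma\sum_jc_j-\iota D\Big|\le D/3.$$
3. Suppose that a test sees $\hat c$, reads entries of $c$ adaptively, and has acceptance probabilities under $P_0$ and $P_1$ that differ by at least $1/2$. Then its expected number $q$ of reads under $P_0$ satisfies
$$q=\Omega\big(\min\{n,\ G\gamma n/D+(\sigma\gamma n/D)^2\}\big).$$

*Proof.* We give two constructions and use the one with the larger bound.

*A few large changes.* Let $\hat c=0$, and let $c=0$ under $P_0$. Put $k=\lceil D/(\gamma G)\rceil\le n$. Under $P_1$, set $c_j=D/(\gamma k)$ on a uniformly random $k$-subset and $c_j=0$ elsewhere. Properties 1 and 2 hold.

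Couple the test's coins under the two laws. The executions agree unless the $P_0$-execution reads an index in the subset, which has probability at most $qk/n$. Thus
$$q\ge\frac n{2k}\ge\frac14\min\{n,G\gamma n/D\}\ge\frac14 .$$

*Many small changes.* Let $s=\min\{\sigma,D/(30\gamma\sqrt n)\}$ and $\theta=2D/(s\gamma n)$, with $\theta=\infty$ if $s=0$. Then
$$\theta^{-2}=\tfrac14\min\{(\sigma\gamma n/D)^2,\ n/900\}.$$
If $\theta>1/2$, the first construction already gives $q=\Omega(\theta^{-2})$. So assume $\theta\le1/2$.

Under $P_0$, let all $c_j$ and $\hat c_j-c_j$ be independent and uniform on $\{\pm s\}$. Given $\hat c_j=0$, the sign of $c_j$ is uniform. Otherwise $c_j$ is determined by $\hat c_j$. Define $P_1$ by keeping the pairs independent and changing only $\Pr(c_j=s\mid\hat c_j=0)$, to $(1+\theta)/2$. Property 1 holds.

Under $P_\iota$, the sum $\gamma\sum c_j$ has mean $\iota D$ and variance at most $D^2/900$. The sum $\gamma\sum\hat c_j$ has mean zero and variance at most $2D^2/900$. Chebyshev's inequality gives property 2.

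Each read contributes at most $-\frac12\ln(1-\theta^2)\le\theta^2$ to the Kullback–Leibler divergence between the test's views. The chain rule and Pinsker's inequality give $1/2\le\sqrt{q\theta^2/2}$. Hence $q\ge\theta^{-2}/2$. ∎

To prove Theorem 7, take $n=N$ and $D=4\varepsilon$. Let the $j$-th loss be $-c_jw$ and the $j$-th increment of the log be $\gamma\hat c_j$.

Under $P_0$ the log is honest, so it is accepted with probability at least $0.9$. Under $P_1$, with probability at least $0.97$ we have $|x_T-w_T|\ge D/3>\varepsilon$. The log is then accepted with overall probability at most $0.13$. A test that sees $\hat c$ can simulate the log and any prover messages computed from it. Property 3 gives the bound. ∎

### B.8 Proof of Theorem 8

The construction turns a small displacement into a large one through a sequence of gates. Both the displaced and the undisplaced run avoid the curved part of every gate, so both remain stable.

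**Parameters.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0.4]$ and $1$ on $[0.6,\infty)$. Fix a smooth, compactly supported $\psi$ with $\psi(u)=u$ on $[-3,3]$. Let $C_0\ge1$ bound the gradient norms and the Hessian Lipschitz constants of both $\chi(u)\psi(u')$ and $\psi(u)^2/2$. Take $C=48C_0$, and set
$$R=\frac GL,\qquad M=\Big\lfloor\frac T{6\kappa}\Big\rfloor,\qquad\delta_*=\frac{24C_0\kappa}{S\rho\tau}.$$
Note that $\rho=L/(2R)$. Since $T\ge L\tau\ge C\kappa^2$, we have $\eta M\ge\tau/(12\kappa)$ and $M\ge\kappa\ge\ln S$.

Let $K\ge0$ be the least integer with $4\varepsilon2^{-K}\le2\delta_*$, and put $\delta_j=4\varepsilon2^{j-K}$. Then $\delta_0=O(\kappa r)$. If $K\ge1$, then $\delta_0>\delta_*$ and $2^K<4\varepsilon/\delta_*\le SL\tau$. Hence $K\le\kappa$. We use coordinates $w^{(0)},\dots,w^{(K)}$ and start at the origin.

**Amplifiers.** Amplifier $j$ consists of $M$ steps in which every loss is
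$$-\tfrac12\lambda R^2\,\psi(w^{(j)}/R)^2,\qquad\text{where }(1+\eta\lambda)^M=S .$$
It multiplies $w^{(j)}$ by $S$, provided the result has absolute value below $3R$. We have
$$\lambda\le\frac{2\ln S}{\eta M}\le\frac{24\kappa^2}\tau\le\frac L{2C_0}.$$
So the gradient norm is at most $C_0\lambda R\le G$, and the Hessian Lipschitz constant is at most $C_0\lambda/R\le\rho$.

**Gates.** For $1\le j\le K$, gate $j$ consists of $M$ steps in which every loss is
$$-\alpha_j\delta_{j-1}\,\chi\big(w^{(j-1)}/\delta_{j-1}\big)\,\psi\big(w^{(j)}/\delta_{j-1}\big),\qquad\alpha_j=\frac{\delta_j}{S\eta M}.$$
Since $\delta_j\le4\varepsilon\le2R$, the gradient norm is at most $C_0\alpha_j\le24C_0\kappa G/(L\tau)\le G$. The Hessian Lipschitz constant is at most
$$\frac{C_0\alpha_j}{\delta_{j-1}^2}\le\frac{24C_0\kappa}{S\tau\delta_0}\le\rho .$$

**The instance.** In the first $\lfloor T/2\rfloor$ steps, use the losses $-c_jw^{(0)}$ from Lemma 10, with $n=B\lfloor T/2\rfloor$ and $D=\delta_0/S$. The lemma applies because $D\le2R\le G\tau/3\le G\gamma n$.

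Next run amplifier $0$. Then, for $j=1,\dots,K$, run gate $j$ followed by amplifier $j$. These blocks take $(2K+1)M\le T/2$ steps. Fill any remaining steps with zero losses. Let $u$ be the value of $w^{(0)}$ after the linear losses.

***Case 1*** ($|u|\le D/3$). Amplifier $0$ leaves $|w^{(0)}|\le\delta_0/3$. Every gate loss then vanishes near the iterates, and all other coordinates stay zero.

***Case 2*** ($|u-D|\le D/3$). Amplifier $0$ leaves $w^{(0)}\in[2\delta_0/3,4\delta_0/3]$. Inductively, the loss of gate $j$ equals $-\alpha_jw^{(j)}$ near the iterates. It moves $w^{(j)}$ from $0$ to $\delta_j/S\le2\delta_{j-1}$. Amplifier $j$ then takes it to $\delta_j$.

In both cases all coordinates have absolute value at most $16\varepsilon/3<3R$, as the amplifiers require. Along either run, the Hessian is $-\lambda e_je_j^\top$ during amplifier $j$ and zero otherwise. Each coordinate is amplified only once, so both runs are $S$-stable. Their final values of $w^{(K)}$ differ by at least $\delta_K/3>\varepsilon$.

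**The log.** Use the increments $\gamma\hat c_je_0$ for the linear losses and exact updates afterwards. This log is a function of $\hat c$.

Under $P_0$, the log is honest, and the ideal run is in Case 1 with probability at least $0.97$. The verifier therefore accepts with probability at least $0.87$. Under $P_1$, with probability at least $0.97$ the log is in Case 1 and the ideal run is in Case 2. The verifier therefore accepts with probability at most $0.13$.

Property 3 of Lemma 10 now applies with $n\ge N/3$, $\gamma n\ge\tau/3$ and $D=O(\kappa r/S)$. This proves the theorem. ∎
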